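\documentclass[12pt]{article}
\usepackage{mathtools,amsthm,amsfonts,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{Closed-set large-deviation bounds of optimal order in quadratic entropic optimal transport with one log-concave marginal}
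\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The large-deviation upper bound for entropic optimal transport holds on compact sets but can fail on closed sets. We determine, up to an absolute constant, how much of it survives for the quadratic cost on \(\R^d\) when one marginal has a log-concave density. With no assumption on the other marginal, the bound holds on every closed set once the rate function is divided by \(46\sqrt d\). This follows from a concentration inequality for the duality gap that is valid at every temperature and whose constants depend only on \(d\). The order \(\sqrt d\) is optimal. In every sufficiently large dimension, we construct a sub-Gaussian target for the standard Gaussian source for which a factor of this order is lost, and for which no full large-deviation principle holds at speed \(1/\eps\).
\end{abstract}

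\section{Introduction and main results}\label{sec:intro}

We consider entropic optimal transport (EOT) on \(\R^d\) with the cost \(C(x,y):=\frac12|x-y|^2\). Throughout, the source \(\mu=e^{-V}dx\) is a \emph{log-concave} probability measure, which means that \(V:\R^d\to(-\infty,\infty]\) is convex. We denote the interior of \(\{V<\infty\}\) by \(\Omega\). The target \(\nu\in\cP(\R^d)\) is an arbitrary Borel probability measure. For each \(\eps>0\), exactly one coupling \(P_\eps\) of \(\mu\) and \(\nu\) has a density of the form
\begin{equation}\label{eq:gibbs}
\frac{dP_\eps}{d(\mu\otimes\nu)}(x,y)=\exp\Big(\frac{\ip xy-\varphi_\eps(x)-\psi_\eps(y)}{\eps}\Big),
\end{equation}
see \cite[Thm.~1.3]{GNB} and \cite[Prop.~2.2, App.~A]{BGN}. If \(\nu\) has a finite second moment, then \(P_\eps\) is the coupling that minimises
\[
P\longmapsto\int C\,dP+\eps\KL(P\|\mu\otimes\nu).
\]
We use the version \(\varphi_\eps(x)=\eps\log\int e^{(\ip xy-\psi_\eps(y))/\eps}\,\nu(dy)\) of the Schr\"odinger potential, which is convex and finite on \(\Omega\).

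By \cite{McCann}, there is a convex function \(\varphi\) on \(\Omega\), unique up to a constant, with \((\nabla\varphi)_\#\mu=\nu\). As \(\eps\downarrow0\), the plans \(P_\eps\) converge weakly to \(P^\star:=(\mathrm{id},\nabla\varphi)_\#\mu\) \cite[Prop.~3.2]{BGN}. Bernton, Ghosal, and Nutz (BGN) attach to \(\Gamma:=\supp(P^\star)\) a rate function \(I_\Gamma\), recalled in \eqref{eq:BGNrate}, and prove that
\begin{equation}\label{eq:BGN}
\limsup_{\eps\downarrow0}\eps\log P_\eps(F)\le-\inf_FI_\Gamma
\end{equation}
for compact \(F\) \cite[Cor.~4.3]{BGN}. They ask how compactness can be relaxed. Gw\'o\'zd\'z \cite{Gwozdz} showed that it cannot simply be dropped. For a blockwise constant cost, an exponentially growing number of suboptimal pairs lowers the decay exponent of a closed set, and no full large-deviation principle (LDP) holds. She asks which geometric hypotheses exclude this multiplicity mechanism.

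We show that in Euclidean space, log-concavity of a single marginal limits the loss to a factor of order \(\sqrt d\), and that a loss of this order occurs. To state the results, we extend \(\varphi\) to a lower semicontinuous convex function that is \(+\infty\) outside \(\overline\Omega\), and we define the duality gap
\[
I(x,y):=\varphi(x)+\varphi^*(y)-\ip xy\in[0,\infty].
\]
It satisfies \(I\ge I_\Gamma\) (Lemma~\ref{lem:gap}).

\begin{theorem}[A closed-set upper bound for every target]\label{thm:upper}
Let \(\mu\) be log-concave and let \(\nu\in\cP(\R^d)\). For every \(\eps>0\),
\begin{equation}\label{eq:main}
\int\exp\Big(\frac{(I-d\eps)_+}{46\sqrt d\,\eps}\Big)\,dP_\eps\le5 .
\end{equation}
Consequently, every closed set \(F\subset\R^d\times\R^d\), and indeed every Borel set, satisfies
\begin{equation}\label{eq:closed}
\limsup_{\eps\downarrow0}\eps\log P_\eps(F)\le-\frac1{46\sqrt d}\,\inf_FI_\Gamma .
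\end{equation}
\end{theorem}

\begin{theorem}[A Gaussian example that loses the factor \(\sqrt d\)]\label{thm:lower}
There are absolute constants \(d_0\) and \(C_0\) with the following property. Let \(d\ge d_0\) and let \(\mu\) be the standard Gaussian measure on \(\R^d\). Then there is \(\nu\in\cP(\R^d)\) with \(\int e^{|y|^2/10}\,d\nu<\infty\) such that:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item some closed set \(F\subset\R^d\times\R^d\) satisfies
\[
3\le\inf_FI_\Gamma<\infty
\qquad\text{and}\qquad
\liminf_{\eps\downarrow0}\eps\log P_\eps(F)\ge-\frac{C_0}{\sqrt d};
\]
\item \((P_\eps)_{\eps>0}\) does not satisfy a full LDP at speed \(1/\eps\) with any lower semicontinuous rate function.
\end{enumerate}
\end{theorem}

Let \(\theta_d\) be the supremum of all \(\theta>0\) such that \eqref{eq:BGN}, with \(\theta I_\Gamma\) in place of \(I_\Gamma\), holds for all log-concave \(\mu\) on \(\R^d\), all \(\nu\in\cP(\R^d)\), and all closed \(F\).

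\begin{corollary}[The surviving fraction of the rate]\label{cor:theta}
There is an absolute constant \(C_1\) such that
\[
\frac1{46\sqrt d}\le\theta_d\le\frac{C_1}{\sqrt d}\qquad\text{for every }d\ge1.
\]
\end{corollary}

In Theorem~\ref{thm:upper}, the target may be singular, may have disconnected support, and need not have any moments. The Brenier map \(\nabla\varphi\) may be discontinuous. The theorem rests on the following estimate for the potentials.

\begin{theorem}[Exponential closeness of the potentials]\label{thm:potential}
Let \(\mu\) be log-concave and let \(\nu\in\cP(\R^d)\). For every \(\eps>0\), there is \(\lambda_\eps\in\R\) such that
\begin{equation}\label{eq:potential}
\int\exp\Big(\frac{|\varphi_\eps+\eps V-\varphi-\lambda_\eps|}{22\sqrt d\,\eps}\Big)\,d\mu\le5 .
\end{equation}
In particular, \(\sup_Q|\varphi_\eps-\varphi-\lambda_\eps|=O(\eps\log(1/\eps))\) as \(\eps\downarrow0\), for each compact \(Q\subset\Omega\).
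\end{theorem}

The numerical constants are not optimised, and our \(d_0\) is very large. We do not decide whether \(\theta_d=1\) in low dimensions.

\subsection{Idea of the proofs}

Exponential tightness fails as soon as one marginal has unbounded support \cite{Gwozdz}. We therefore look for an estimate that is uniform over all targets, so that it suffices to treat finitely supported ones. For such a target, the derivative of the potentials in \(\eps\) solves a Poisson equation for the Markov chain that resamples \(x\) given \(y\) and then \(y\) given \(x\). This chain has no uniform spectral gap. However, the conditional laws of \(x\) given \(y\) are log-concave, and the source term of the equation is built from their information content, which fluctuates on the scale \(\sqrt d\). The deficits in the Brascamp--Lieb inequality for these laws control the source term without a spectral gap. An obstacle problem then turns this \(L^2\) control into exponential integrability, and we integrate in \(\eps\).

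The example places the multiplicity mechanism of \cite{Gwozdz} in Euclidean space. The target consists of two parallel chains. One is a chain of points. In the other, every second point is replaced by a small sphere of high dimension. At zero temperature, a sphere of radius \(r\) offers a source point a gain that fluctuates by about \(r\). The many competing points of the sphere average out these fluctuations already at a temperature of order \(r/\sqrt d\). To preserve the marginals, the potential must then change by about \(\sqrt d\,\eps\) at each link of the chain. These changes add up to order one after about \(1/(\sqrt d\,\eps)\) links, where the Gaussian density is still \(\exp(-O(1/(\sqrt d\,\eps)))\). From that region, \(P_\eps\) sends mass to the wrong chain.

Section~\ref{sec:prelim} collects facts on the duality gap and on log-concave densities. Section~\ref{sec:finite} treats finitely supported targets, and Section~\ref{sec:general} deduces Theorems~\ref{thm:potential} and~\ref{thm:upper}. Section~\ref{sec:example} proves Theorem~\ref{thm:lower} and Corollary~\ref{cor:theta}. Two elementary computations are deferred to Appendix~\ref{app:checks}.

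\subsection{Related works}

The closest works are \cite{BGN}, for the compact-set bound, and \cite{Gwozdz}, for its failure on closed sets. Nutz and Wiesel \cite{NW} prove \(L^1\) convergence of the potentials when the limit is unique, and relate convergence of the potentials to the LDP on compact spaces. Kato \cite{Kato} obtains a full LDP on path space under compactness assumptions on the supports.

The mean of the duality gap under \(P_\eps\) is studied in \cite{CPT,MS}. Rates for the potentials are available under assumptions on both marginals. L\'opez-Rivera \cite{LR} proves a locally uniform rate under convexity hypotheses. Gonz\'alez-Sanz, Mordant, and Sheng \cite{GMS} prove an \(L^1\) rate \(\eps\log(1/\eps)\) in a regular setting. Mulcahy and Pal \cite{MP} identify the first-order term of \(\nabla\varphi_\eps\) in \(L^2(\mu)\) for smooth, strongly log-concave marginals with a sufficiently regular Brenier map. Such estimates do not control regions of mass \(e^{-c/\eps}\), and it is on these regions that the closed-set bound is decided.

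Several of our tools come from elsewhere. Differentiating semi-discrete potentials in \(\eps\), in combination with log-concavity, goes back to Delalande \cite{Delalande}. Lemma~\ref{lem:info} is due to Fradelizi, Madiman, and Wang \cite{FMW}. The first inequality in Lemma~\ref{lem:cov} is a form of Harg\'e's reinforced Brascamp--Lieb inequality \cite{Harge}, and we prove the lemma by the \(L^2\) method of \cite{CFM}. Summing concavity deficits over cells, as in \eqref{eq:sumq}, has a zero-temperature counterpart in Ruan's proof of the stability of Brenier potentials \cite{Ruan}; see \cite{LM} for a Monge--Amp\`ere approach to that problem. The idea of replacing the Calder\'on--Zygmund decomposition by an obstacle problem is taken from the work of Ouyang, Spector, and Stockdale on the Riesz transform \cite{OSS}. In our setting, the obstacle solution also contributes outside its support, and the second inequality in Lemma~\ref{lem:cov} is designed to absorb this contribution.

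\section{The duality gap and log-concave densities}\label{sec:prelim}

\subsection{The BGN rate and the duality gap}

The BGN rate is
\begin{equation}\label{eq:BGNrate}
I_\Gamma(x,y):=\sup\Big[\sum_{i=1}^kC(x_i,y_i)-\sum_{i=1}^kC(x_i,y_{\pi(i)})\Big],
\end{equation}
where \((x_1,y_1)=(x,y)\), and the supremum runs over \(k\ge2\), points \((x_i,y_i)\in\Gamma\) for \(2\le i\le k\), and permutations \(\pi\). It is lower semicontinuous \cite[Lem.~4.2]{BGN}. The following comparison is standard; compare \cite[Prop.~4.5]{BGN}.

\begin{lemma}[Comparison of the two rates]\label{lem:gap}
We have \(I_\Gamma\le I\). If \(\Omega=\R^d\) and \((x',y)\in\Gamma\) for some \(x'\), then \(I_\Gamma(x,y)=I(x,y)<\infty\) for every \(x\).
\end{lemma}

\begin{proof}
The function \(I\) is lower semicontinuous and vanishes \(P^\star\)-a.e., so it vanishes on \(\Gamma\). Suppose that \(I(x,y)<\infty\). Since \(C-I\) is a function of the first variable plus a function of the second, we may replace \(C\) by \(I\) in \eqref{eq:BGNrate}. The bracket is then at most \(I(x,y)\).

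Now let \(\Omega=\R^d\). Take equally spaced points \(x_0=x',x_1,\dots,x_m=x\) on the segment from \(x'\) to \(x\). As \(\nabla\varphi\) is locally bounded, there are \(y_i\) with \((x_i,y_i)\in\Gamma\), and \(y_i\in\partial\varphi(x_i)\). Start from the pairs \((x,y)\) and \((x_i,y_i)_{0\le i<m}\), and rematch \(x_{i+1}\) with \(y_i\) and \(x_0\) with \(y\). The bracket becomes
\[
\sum_{i=0}^{m-1}\ip{x_{i+1}-x_i}{y_i}-\ip{x-x'}y .
\]
As \(m\to\infty\), this tends to \(\varphi(x)-\varphi(x')-\ip{x-x'}y=I(x,y)\).
\end{proof}

\subsection{Two estimates for a log-concave density}

In this subsection, \(e^{-W}\) is a probability density on \(\R^d\) with \(W\) convex, expectations refer to this density, and \(G:=W-\E W\).

\begin{lemma}[Concentration of the information content \cite{FMW}]\label{lem:info}
We have
\[
\E W\le\inf W+d\qquad\text{and}\qquad\E e^{|G|/(2\sqrt d)}\le3 .
\]
\end{lemma}

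\begin{proof}
The map \((s,x)\mapsto sW(x/s)\) is convex for \(s>0\). By Pr\'ekopa's theorem, \(s\mapsto d\log s+\log\int e^{-sW}dx\) is concave. Comparison with its tangent at \(s=1\) gives
\[
\log\int e^{-sW}dx\le(s-1)(d-\E W)-d\log s .
\]
Dividing by \(s\) and letting \(s\to\infty\) proves the first claim. For \(s=1-t\) with \(|t|\le\frac12\), we get \(\log\E e^{tG}\le d(-t-\log(1-t))\le dt^2\). The choices \(t=\pm1/(2\sqrt d)\) prove the second claim, since \(2e^{1/4}\le3\).
\end{proof}

\begin{lemma}[Covariance with the information content]\label{lem:cov}
Assume that \(W\in C^\infty(\R^d)\). Let \(g\) be smooth and bounded, and let \(v\) be a bounded measurable function such that
\begin{equation}\label{eq:v}
2\ip{\nabla g(x)}\xi-\ip{D^2W(x)\xi}\xi\le v(x)\qquad\text{for all }x,\xi\in\R^d.
\end{equation}
Then \(q:=\E v-\Var g\) is nonnegative, and
\begin{equation}\label{eq:cov1}
|\Cov(W,g)|\le\sqrt{dq}.
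\end{equation}
If moreover \(g\ge0\), then for every \(T\ge0\),
\begin{equation}\label{eq:cov2}
|\Cov(W,g)|\le\sqrt d\,\big(8T\,\E g+3e^{-T}\sqrt q\big).
\end{equation}
\end{lemma}

\begin{proof}
Let \(L:=\Delta-\nabla W\cdot\nabla\). The functions \(Lh\) with \(h\in C_c^\infty(\R^d)\) are dense among the mean-zero functions in \(L^2(e^{-W})\). Indeed, a function \(u\in L^2(e^{-W})\) orthogonal to all of them is smooth and solves \(Lu=0\). Then \(\E|\nabla(\eta u)|^2=\E[u^2|\nabla\eta|^2]\) for every cutoff \(\eta\), which forces \(u\) to be constant.

For \(h\in C_c^\infty(\R^d)\), integration by parts gives
\[
\E[g\,Lh]=-\E\ip{\nabla g}{\nabla h},\qquad
\E(Lh)^2=\E|D^2h|^2+\E\ip{D^2W\,\nabla h}{\nabla h},
\]
where \(|D^2h|\) is the Hilbert--Schmidt norm. By \eqref{eq:v} with \(\xi=\nabla h\),
\[
\E(g-\E g+Lh)^2\ge\E|D^2h|^2-q .
\]
Choose \(h_m\) with \(-Lh_m\to g-\E g\) in \(L^2(e^{-W})\). Then \(\limsup_m\E|D^2h_m|^2\le q\), and in particular \(q\ge0\).

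Let \(\vartheta:\R\to\R\) be continuous and piecewise linear with finitely many pieces, and put
\[
\omega(r):=\int_0^\infty\vartheta'(r+s)e^{-s}\,ds,\qquad\text{so that}\qquad\omega-\omega'=\vartheta' .
\]
Two integrations by parts yield
\[
-\E[\vartheta(G)Lh_m]=\E[\vartheta'(G)\ip{\nabla W}{\nabla h_m}]=\E[\omega(G)\Delta h_m].
\]
Since \(|\Delta h_m|\le\sqrt d\,|D^2h_m|\), letting \(m\to\infty\) gives
\begin{equation}\label{eq:omega}
|\Cov(\vartheta(G),g)|\le\sqrt{dq}\,\big(\E\,\omega(G)^2\big)^{1/2}.
\end{equation}
For \(\vartheta(r)=r\), we have \(\omega=1\), and this is \eqref{eq:cov1}.

For \eqref{eq:cov2}, put \(a:=4\sqrt d\,T\), let \([r]_a\) be the point of \([-a,a]\) nearest to \(r\), and take \(\vartheta(r):=r-[r]_a\). If \(S\) is a standard exponential variable independent of \(G\), then \(\omega(r)=\mathbb P(|r+S|>a)\). By Lemma~\ref{lem:info},
\[
\E\,\omega(G)^2\le\mathbb P(|G+S|>a)\le e^{-2T}\,\E e^{|G|/(2\sqrt d)}\,\E e^{S/(2\sqrt d)}\le6e^{-2T}.
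\]
On the other hand, \(g\ge0\) implies \(|\Cov([G]_a,g)|\le2a\,\E g\). Adding this to \eqref{eq:omega} proves \eqref{eq:cov2}.
\end{proof}

\section{Finitely supported targets}\label{sec:finite}

From now on, we write \(a_\eps:=\varphi_\eps+\eps V\). This function is convex, and by \eqref{eq:gibbs}, the conditional law of \(x\) given \(y\) under \(P_\eps\) has a density proportional to \(e^{(\ip xy-a_\eps(x))/\eps}\).

\begin{proposition}[The potential estimate for a finite target]\label{prop:finite}
If \(V\in C^\infty(\R^d)\) and \(\nu\) has finite support, then \eqref{eq:potential} holds for a suitable \(\lambda_\eps\).
\end{proposition}

We keep these assumptions throughout the section, and write \(\nu=\sum_j\nu_j\delta_{y_j}\) with distinct \(y_j\) and \(\nu_j>0\). We identify \(\nu\) with a measure on the indices, and denote the inner product and norm of \(L^2(\nu)\) by \(\ip\cdot\cdot_\nu\) and \(\|\cdot\|_\nu\).

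\subsection{Differentiation in the temperature}

Let \((X,y_J)\) have law \(P_\eps\). Absorbing the weights into constants \(c_j\), we have
\[
p_j(x):=\mathbb P(J=j\mid X=x)=\exp\Big(\frac{\ip x{y_j}-c_j-\varphi_\eps(x)}\eps\Big),
\]
with \(\sum_jp_j=1\) and \(\int p_j\,d\mu=\nu_j\). For a vector \(k=(k_j)\), set
\[
\bar k(x):=\sum_jp_j(x)k_j,\qquad(\sK k)_j:=\E[\bar k(X)\mid J=j].
\]
The Markov matrix \(\sK\) has the positive entries \(\nu_i^{-1}\int p_ip_j\,d\mu\) and is self-adjoint on \(L^2(\nu)\). The Jacobian of \((\int p_j\,d\mu)_j\) with respect to \((c_j)_j\) is \(-\eps^{-1}\mathrm{diag}(\nu)(\mathrm{Id}-\sK)\), and its kernel consists of the constants. Under the normalisation \(\sum_j\nu_jc_j=0\), the implicit function theorem therefore shows that \(c_j\) and \(\varphi_\eps(x)\) are \(C^1\) in \(\eps\). Differentiation under the integral is justified because \(\mu\) has moments of all orders.

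Given \(J=j\), the variable \(X\) has the density \(e^{-W_j}\), where
\[
W_j:=-\log p_j+V+\log\nu_j
\]
is smooth and convex. We put
\[
H_j:=\E[W_j(X)\mid J=j],\qquad G_j:=W_j-H_j,
\]
and
\[
U:=\partial_\eps a_\eps,\qquad R_j:=\partial_\eps c_j+\log\nu_j-H_j .
\]

\begin{lemma}[The linearised Schr\"odinger system]\label{lem:linear}
We have
\begin{equation}\label{eq:U}
U(X)=\E[G_J(X)-R_J\mid X].
\end{equation}
Moreover, for every \(k\ge0\), there are vectors \(\eta\) and \(q\ge0\) such that
\begin{align}
\ip R{k-\sK k}_\nu&=-\int\eta\,d\nu,\label{eq:poisson}\\
\int q\,d\nu&=\|k-\sK k\|_\nu^2,\label{eq:sumq}\\
|\eta_j|&\le\sqrt d\,\min\big\{\sqrt{q_j},\ 8T(\sK k)_j+3e^{-T}\sqrt{q_j}\big\}\quad\text{for all \(j\) and \(T\ge0\)}.\label{eq:eta}
\end{align}
\end{lemma}

\begin{proof}
Direct differentiation gives
\[
\eps\,\partial_\eps\log p_j=-\log p_j-\partial_\eps c_j-\partial_\eps\varphi_\eps=G_j-U-R_j .
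\]
Neither \(\sum_jp_j\) nor \(\int p_j\,d\mu\) depends on \(\eps\). Hence \(G_J(X)-U(X)-R_J\) has conditional mean zero given \(X\), and also given \(J\). The first fact is \eqref{eq:U}. Together, the two facts give
\[
\E\big[(G_J(X)-U(X)-R_J)(k_J-\bar k(X))\big]=0 .
\]
Here \(\E[U(X)(k_J-\bar k(X))]=0\) and \(\E[G_J(X)k_J]=0\). What remains is \eqref{eq:poisson}, with
\[
\eta_j:=\Cov\big(W_j(X),\bar k(X)\mid J=j\big).
\]

Next, we have
\[
\nabla\bar k(x)=\eps^{-1}\Cov(y_J,k_J\mid X=x),\qquad
D^2W_j(x)=\eps^{-2}\Cov(y_J\mid X=x)+D^2V(x).
\]
Since \(D^2V\ge0\) and \(\Var(k_J-\eps^{-1}\ip\xi{y_J}\mid X=x)\ge0\), condition \eqref{eq:v} holds with \(W=W_j\), \(g=\bar k\), and \(v(x):=\Var(k_J\mid X=x)\). Lemma~\ref{lem:cov} gives \eqref{eq:eta} with
\[
q_j:=\E[v(X)\mid J=j]-\Var(\bar k(X)\mid J=j).
\]
Finally, \(\E\,\bar k(X)^2=\ip k{\sK k}_\nu\), so
\[
\int q\,d\nu=\big(\|k\|_\nu^2-\ip k{\sK k}_\nu\big)-\big(\ip k{\sK k}_\nu-\|\sK k\|_\nu^2\big)=\|k-\sK k\|_\nu^2 .\qedhere
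\]
\end{proof}

\subsection{An obstacle problem}

We shall test \eqref{eq:poisson} with the potential that sweeps a density \(2\) on a set \(A\) down to a density of at most \(1\).

\begin{lemma}[Partial balayage]\label{lem:obstacle}
Let \(A\) be a set of indices with \(\nu(A)\le\frac12\). There are vectors \(k\ge0\) and \(0\le f\le1\) such that, with \(D:=\{k>0\}\),
\[
A\subset D,\qquad f=1\text{ on }D,\qquad f=\sK k\text{ on }D^c,\qquad\int f\,d\nu=2\nu(A),
\]
and \(k-\sK k=(\one_A-\one_{A^c})f\).
\end{lemma}

\begin{proof}
We minimise \(\frac12\ip k{k-\sK k}_\nu+\ip k{1-2\one_A}_\nu\) over \(k\ge0\). Since \(\nu(A)\le\frac12\), subtracting \(\min k\) from \(k\) does not increase this functional. On \(\{\min k=0\}\), it is coercive, because \(\sK\) has positive entries. Hence a minimiser \(k\) exists.

Put \(f:=2\one_A-(k-\sK k)\), so that \(\int f\,d\nu=2\nu(A)\). The first-order conditions state that \(f\le1\), with equality on \(D\). On \(D^c\), we have \(f=2\one_A+\sK k\). This forces \(A\subset D\), and gives \(f=\sK k\ge0\) on \(D^c\). Lastly, \(2\one_A-f\) equals \(f\) on \(A\) and \(-f\) on \(A^c\).
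\end{proof}

\begin{lemma}[Exponential integrability of \(R\)]\label{lem:R}
If \(m\) is a median of \(R\) under \(\nu\), then
\[
\int e^{|R-m|/(20\sqrt d)}\,d\nu\le5 .
\]
\end{lemma}

\begin{proof}
Fix \(s\ge m\), and put \(A:=\{R>s\}\) and \(\alpha:=\nu(A)\le\frac12\). Take \(k,f,D\) from Lemma~\ref{lem:obstacle} and \(\eta,q\) from Lemma~\ref{lem:linear}. Then
\[
\nu(D)\le2\alpha,\qquad\int q\,d\nu=\int f^2\,d\nu\le2\alpha .
\]
Since \(k-\sK k\) has mean zero, \eqref{eq:poisson} gives
\begin{equation}\label{eq:test}
\int|R-s|\,f\,d\nu=\ip{R-s}{k-\sK k}_\nu\le\int|\eta|\,d\nu .
\end{equation}
On \(D\), the first bound in \eqref{eq:eta} and the Cauchy--Schwarz inequality give \(\int_D|\eta|\,d\nu\le2\sqrt d\,\alpha\). For \(j\notin D\), we use the second bound with \(T:=|R_j-s|/(8\sqrt d)\). As \((\sK k)_j=f_j\), it yields
\[
|\eta_j|\le|R_j-s|\,f_j+\tfrac32\sqrt d\,\big(q_j+e^{-|R_j-s|/(4\sqrt d)}\big).
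\]
The first term cancels the contribution of \(D^c\) to the left-hand side of \eqref{eq:test}. Because \(A\subset D\) and \(f=1\) on \(D\), we are left with
\[
\int(R-s)_+\,d\nu\le5\sqrt d\,\nu(R>s)+\tfrac32\sqrt d\int_{\{R\le s\}}e^{(R-s)/(4\sqrt d)}\,d\nu .
\]
In terms of \(Z:=(R-m)/\sqrt d\), this says that for every \(t\ge0\),
\[
\int(Z-t)_+\,d\nu\le5\,\nu(Z>t)+\tfrac32\int_{\{Z\le t\}}e^{(Z-t)/4}\,d\nu .
\]
Let \(\beta:=1/20\) and \(M:=\int e^{\beta Z_+}d\nu\), which is finite. Multiplying by \(\beta^2e^{\beta t}\) and integrating over \(t\ge0\), we obtain
\[
M-1-\int\beta Z_+\,d\nu\le5\beta M+\frac32\cdot\frac{\beta^2}{\frac14-\beta}\,M=\Big(\frac14+\frac3{160}\Big)M .
\]
Since \(r\le e^{r-1}\), we have \(\int\beta Z_+\,d\nu\le M/e\). It follows that \(M\le3\). The same argument applies to \(-R\), with \(-\eta\) in place of \(\eta\). The identity \(e^{\beta|Z|}=e^{\beta Z_+}+e^{\beta Z_-}-1\) completes the proof.
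\end{proof}

\subsection{Integration in the temperature}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
At temperature \(s\), write \(U_s\) for \(U\), and let \(m_s\) be the smallest median of \(R\). It depends continuously on \(s\). By \eqref{eq:U},
\[
\frac{|U_s(X)+m_s|}{22\sqrt d}\le\E\Big[\frac2{22}\cdot\frac{|G_J(X)|}{2\sqrt d}+\frac{20}{22}\cdot\frac{|R_J-m_s|}{20\sqrt d}\,\Big|\,X\Big].
\]
Jensen's inequality and Lemmas~\ref{lem:info} and~\ref{lem:R} give \(\int e^{|U_s+m_s|/(22\sqrt d)}\,d\mu\le5\). For \(0<\delta<\eps\), we have \(a_\eps-a_\delta=\int_\delta^\eps U_s\,ds\). Applying Jensen's inequality to the average over \(s\), we get
\begin{equation}\label{eq:twotemp}
\int\exp\Big(\frac{|a_\eps-a_\delta+\int_\delta^\eps m_s\,ds|}{22\sqrt d\,\eps}\Big)\,d\mu\le5 .
\end{equation}
The cost is \(\mu\otimes\nu\)-integrable and the Kantorovich potentials are unique. By \cite[Thm.~1.1]{NW}, \(\varphi_\delta\) therefore converges to \(\varphi\) in \(L^1(\mu)\) modulo constants as \(\delta\downarrow0\), and so does \(a_\delta\). Thus the function inside the absolute value in \eqref{eq:twotemp} is \(a_\eps-\varphi-\lambda^{(\delta)}\), for some constant \(\lambda^{(\delta)}\), plus a term that tends to zero in \(L^1(\mu)\). The constants \(\lambda^{(\delta)}\) are bounded by \eqref{eq:twotemp}. Fatou's lemma along a subsequence gives \eqref{eq:potential}.
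\end{proof}

\section{Arbitrary targets}\label{sec:general}

\subsection{Transfer of the potential estimate}

\begin{proof}[Proof of Theorem~\ref{thm:potential}]
Fix \(\eps>0\). Let \(\mu_n\) be the convolution of \(\mu\) with the centred Gaussian of covariance \(n^{-1}\mathrm{Id}\). Its density is smooth, positive, and log-concave, and it converges to \(e^{-V}\) in \(L^1\) and locally uniformly on \(\Omega\). Let \(\nu_n\) be finitely supported and converge weakly to \(\nu\). We denote the objects attached to \((\mu_n,\nu_n)\) by \(\varphi^n\), \(a^n\), and \(P_\eps^n\). We normalise \(\varphi^n\) to agree with \(\varphi\) at a fixed point of \(\Omega\). By Proposition~\ref{prop:finite}, we can choose the additive constant in \(a^n\) so that
\begin{equation}\label{eq:approx}
\int\exp\Big(\frac{|a^n-\varphi^n|}{22\sqrt d\,\eps}\Big)\,d\mu_n\le5 .
\end{equation}

The functions \(\varphi^n\) are locally equi-Lipschitz on \(\Omega\). Otherwise, along a subsequence, there are \(x_n\) in a compact subset of \(\Omega\) and \(y_n\in\partial\varphi^n(x_n)\) with \(|y_n|\to\infty\). By monotonicity, \(|\nabla\varphi^n|\ge|y_n|/3\) a.e.\ on the ball of radius \(r\) about \(x_n+2ry_n/|y_n|\). For small fixed \(r\), the \(\mu_n\)-mass of these balls is bounded below, which contradicts the tightness of \((\nu_n)\). Hence a subsequence of \((\varphi^n)\) converges locally uniformly, and the gradients converge a.e. The gradient of the limit pushes \(\mu\) to \(\nu\), so the limit is \(\varphi\).

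By \eqref{eq:approx}, the convex functions \(a^n\) are bounded in \(L^1_{\mathrm{loc}}(\Omega)\). A further subsequence therefore converges locally uniformly to some \(\tilde a\). Couplings of the form \eqref{eq:gibbs} depend weakly continuously on their marginals \cite[Thm.~1.4]{GNB}, so \(P_\eps^n\) converges weakly to \(P_\eps\). Tested against \(C_c(\Omega\times\R^d)\), we thus have
\[
e^{(a^n(x)-\ip xy)/\eps}P_\eps^n(dx,dy)\longrightarrow e^{(\tilde a(x)-a_\eps(x))/\eps}\,dx\otimes e^{-\psi_\eps(y)/\eps}\,\nu(dy).
\]
Each measure on the left is the product of Lebesgue measure and a measure in \(y\). It annihilates every test function \(h_1(x)h_2(y)\) with \(\int h_1\,dx=0\), and so does the limit. Hence \(\tilde a-a_\eps\) is constant on \(\Omega\). Fatou's lemma in \eqref{eq:approx} now proves \eqref{eq:potential}.

Finally, let \(Q\subset\Omega\) be compact, and put \(u_\eps:=a_\eps-\varphi-\lambda_\eps\). By \eqref{eq:potential}, the convex functions \(a_\eps-\lambda_\eps\), \(\eps\le1\), are bounded in \(L^1_{\mathrm{loc}}(\Omega)\). The functions \(u_\eps\) therefore have a common Lipschitz constant \(\ell\) near \(Q\). For small \(\eps\) and \(x\in Q\), the ball \(B(x,\eps)\) has \(\mu\)-mass at least \(c\,\eps^d\), with \(c>0\) depending only on \(\mu\) and \(Q\). Restricting \eqref{eq:potential} to this ball gives
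\[
|u_\eps(x)|\le\ell\eps+22\sqrt d\,\eps\log\frac5{c\,\eps^d}.
\]
As \(V\) is bounded on \(Q\), the last assertion follows.
\end{proof}

\subsection{Proof of the closed-set upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By gluing, we find \((X,X',Y)\) such that \((X,Y)\) has law \(P_\eps\) and \((X',Y)\) has law \(P^\star\). Given \(Y=y\), the variable \(X\) has a log-concave density \(e^{-W_y}\), where \(\eps W_y(x)\) equals \(a_\eps(x)-\ip xy\) up to a function of \(y\). Put \(G:=W_Y(X)-\E[W_Y(X)\mid Y]\). Lemma~\ref{lem:info}, applied conditionally on \(Y\), gives
\[
W_Y(X)-W_Y(X')\le G+d,\qquad\E e^{|G|/(2\sqrt d)}\le3 .
\]
Almost surely, \(\varphi^*(Y)=\ip{X'}Y-\varphi(X')\). With \(u:=a_\eps-\varphi-\lambda_\eps\), it follows that
\[
I(X,Y)=\varphi(X)-\varphi(X')-\ip{X-X'}Y=\eps\big(W_Y(X)-W_Y(X')\big)-u(X)+u(X').
\]
Therefore
\[
\frac{(I(X,Y)-d\eps)_+}{46\sqrt d\,\eps}\le\frac2{46}\cdot\frac{|G|}{2\sqrt d}+\frac{22}{46}\cdot\frac{|u(X)|}{22\sqrt d\,\eps}+\frac{22}{46}\cdot\frac{|u(X')|}{22\sqrt d\,\eps}.
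\]
Both \(X\) and \(X'\) have law \(\mu\), so \eqref{eq:main} follows from \eqref{eq:potential} and the convexity of the exponential. By Markov's inequality, every Borel set \(F\) satisfies
\[
P_\eps(F)\le5\exp\Big(-\frac{\inf_FI-d\eps}{46\sqrt d\,\eps}\Big).
\]
Since \(I\ge I_\Gamma\), this proves \eqref{eq:closed}.
\end{proof}

\begin{remark}[Distance to the optimal graph]
Minty's argument, used as in \cite{CPT}, turns \eqref{eq:main} into a geometric statement. For any \((x,y)\), there is \((x',y')\) in the graph of \(\partial\varphi\) with \(x'+y'=x+y\), and then \(I(x,y)\ge-\ip{x-x'}{y-y'}=|x-x'|^2\). Hence, for all \(\eps,t>0\),
\[
P_\eps\Big(\dist\big((x,y),\operatorname{graph}\partial\varphi\big)^2\ge2\eps\big(d+46\sqrt d\,t\big)\Big)\le5e^{-t}.
\]
\end{remark}

\section{A Gaussian counterexample}\label{sec:example}

In this section, \(d=n+2\), the source \(\mu\) is the standard Gaussian measure, and \(\gamma\) is the standard Gaussian density on \(\R\). We write \(x=(z,w,\zeta)\in\R\times\R^n\times\R\) and
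\[
\rho:=|w|,\qquad\tau:=\rho-\sqrt n,\qquad\chi:=\frac{|\rho^2-n|}{\sqrt n}\ge|\tau| .
\]
The construction uses a parameter \(\sigma>600\). We take \(n\) so large that \(\sqrt n\ge200\sigma^2\) and Lemma~\ref{lem:chi} applies. The letter \(c\) denotes positive absolute constants, which may change from line to line and depend on neither \(\sigma\) nor \(n\). We fix \(\sigma\) as an absolute constant that is large enough for the proofs of Lemmas~\ref{lem:melt} and~\ref{lem:drift}. The phrases ``for large \(j\)'' and ``for small \(\eps\)'' allow dependence on \(\sigma\) and \(n\).

\subsection{Construction of the target}

Put \(\kappa:=20\sigma\), and for integers \(j\ge0\), define
\[
s_j:=\sqrt{2\kappa j},\qquad h_j:=s_{j+1}-s_j,\qquad b_j:=\frac{s_j+s_{j+1}}2,\qquad
r_j:=\begin{cases}\sigma/j,&j\ge\sigma\text{ and }j\text{ even},\\0,&\text{otherwise}.\end{cases}
\]
Then \(0\le r_j\le1\), and
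\begin{equation}\label{eq:params}
h_jb_j=\kappa,\qquad2\kappa j\le b_j^2\le2\kappa(j+1),\qquad b_j-\frac\sigma{b_j}\ge s_j,\qquad|r_{j+1}-r_j|\le\frac{2\sigma}{j+1}.
\end{equation}
For \(j\ge\sigma\), we also have \(|r_{j+1}-r_j|\ge\sigma/(j+1)\). We set
\[
\ell_j(z,\tau):=zs_j-\frac{s_j^2}2+r_j\tau,\qquad
\varphi^+(x):=\max_j\ell_j(z,\tau),\qquad
\varphi^-(x):=\max_j\ell_j(z,0),
\]
so that \(|\varphi^+-\varphi^-|\le|\tau|\). Finally, let
\[
\varphi:=\max\{\varphi^++\zeta,\ \varphi^--\zeta\},\qquad\nu:=(\nabla\varphi)_\#\mu .
\]
The function \(\varphi\) is finite and convex, so it is the Brenier potential of \((\mu,\nu)\). Almost everywhere, its gradient lies in one of the sets
\[
S_j^+:=\{s_j\}\times r_j\mathbb S^{n-1}\times\{1\},\qquad S_j^-:=\{(s_j,0,-1)\}.
\]
Near any point with \(z=s_j\), \(\tau=0\), and \(\zeta=\pm1\), the function \(\varphi\) is smooth and its gradient lies in \(S_j^\pm\). Thus \(\nu\) charges each \(S_j^\pm\), and every point of these sets belongs to the second projection of \(\Gamma\). Their union is \(\supp\nu\). By rotation invariance in \(w\), the restriction of \(\nu\) to each sphere is uniform. The test set is
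\begin{equation}\label{eq:F}
F:=\big\{(x,y)\in\R^d\times\supp\nu:\ |\tau|\le1,\ \zeta y_d\le-2\big\},
\end{equation}
where \(y_d=\pm1\) is the last coordinate of \(y\). It is closed.

\begin{lemma}[Tails of \(\nu\) and the rate on \(F\)]\label{lem:rateF}
We have \(\int e^{|y|^2/10}\,d\nu<\infty\) and \(3\le\inf_FI_\Gamma<\infty\).
\end{lemma}

\begin{proof}
An index \(j\) that attains \(\varphi^+\) or \(\varphi^-\) satisfies \(s_j^2/2\le|z|s_j+|\tau|\), because \(\ell_0=0\). Hence \(|\nabla\varphi|^2\le4z^2+4|\tau|+2\), which proves the first claim.

Evaluating at the points described above, we find \(\varphi^*=s_j^2/2+r_j\sqrt n\) on \(S_j^+\) and \(\varphi^*=s_j^2/2\) on \(S_j^-\). For \(y\in S_j^\pm\), this gives \(\ip xy-\varphi^*(y)\le\varphi^\pm(x)\pm\zeta\). Since \(\varphi(x)\ge\varphi^\mp(x)\mp\zeta\), we get \(I(x,y)\ge-2\zeta y_d-|\tau|\ge3\) on \(F\). By Lemma~\ref{lem:gap}, \(I_\Gamma=I<\infty\) on \(F\).
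\end{proof}

The fluctuations of \(\tau\) make the tails of the upper chain much heavier than those of the lower chain. We write
\[
T_j^\pm:=\bigcup_{i>j}S_i^\pm,\qquad m_j:=\frac{\gamma(b_j)}{b_j}.
\]

\begin{lemma}[Tail masses of the two chains]\label{lem:mass}
For large \(j\), we have \(\nu(T_j^-)\le m_j\) and \(\nu(T_j^+)\ge ce^\sigma m_j\).
\end{lemma}

\begin{proof}
We use the identity
\[
\ell_{i+1}(z,\tau)-\ell_i(z,\tau)=h_i(z-b_i)+(r_{i+1}-r_i)\tau .
\]
If \(\nabla\varphi(x)\in T_j^-\), then \(z\ge b_j\), and this event has probability at most \(m_j\).

Now consider the event on which \(z\ge b_j-\sigma/b_j\), \(\zeta>1\), \(1\le|\tau|\le2\), and \(\tau\) has the sign of \(r_{j+1}-r_j\). On this event, \(z\ge s_j\). By \eqref{eq:params}, for \(i<j\),
\[
\ell_{i+1}-\ell_i\ge\frac{h_i^2}2-\frac{4\sigma}{i+1}\ge\frac{\kappa/4-4\sigma}{i+1}>0,
\]
while
\[
\ell_{j+1}-\ell_j\ge-\frac{\sigma\kappa}{b_j^2}+\frac\sigma{j+1}\ge\frac\sigma{j+1}-\frac\sigma{2j}>0 .
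\]
Also \(\varphi^++\zeta>\varphi^--\zeta\). Hence \(\nabla\varphi\in T_j^+\) a.e.\ on the event. As \(j\to\infty\), we have \(\mu(z\ge b_j-\sigma/b_j)\sim e^\sigma m_j\). The claim follows from the independence of \(z,\tau,\zeta\) and from Lemma~\ref{lem:chi}.
\end{proof}

\subsection{The Schr\"odinger problem on the two chains}

By uniqueness of \(P_\eps\), a rotation of \(w\) changes \(\varphi_\eps\) by a constant. Evaluation at the origin shows that this constant is zero. Hence \(\psi_\eps(y)=\eps\log\int e^{(\ip xy-\varphi_\eps(x))/\eps}\,\mu(dx)\) is constant on each \(S_i^\pm\). Let \(M(t)\) be the average of \(e^{t\xi_1}\) over \(\xi\in\mathbb S^{n-1}\), and put \(B_i(\rho):=\eps\log M(r_i\rho/\eps)\). By Lemma~\ref{lem:sphere},
\begin{equation}\label{eq:B}
0\le B_i'(\rho)\le\min\Big\{r_i,\ \frac{r_i^2\rho}{\eps n}\Big\}.
\end{equation}
Integrating \eqref{eq:gibbs} over the spheres, we see that \(P_\eps(y\in S_i^\pm\mid x)\) is proportional to \(e^{\pm\zeta/\eps}A_i^\pm(z,\rho)\), where
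\[
A_i^+(z,\rho):=e^{(zs_i+B_i(\rho)-c_i^+)/\eps},\qquad A_i^-(z,\rho):=e^{(zs_i-c_i^-)/\eps},
\]
for certain constants \(c_i^\pm\) that depend on \(\eps\). We define
\[
f^\pm:=\eps\log\sum_iA_i^\pm,\qquad O_j^\pm:=\frac{\sum_{i>j}A_i^\pm}{\sum_{i\le j}A_i^\pm}.
\]
The sums converge because \(\varphi_\eps\) is finite on \(\R^d\). When the argument \(\rho\) is omitted, it is \(\sqrt n\). We put \(\Delta(z):=f^+(z)-f^-(z)\).

Two properties of these functions will be used. First, \(|f^+(z,\rho)-f^+(z)|\le|\tau|\) by \eqref{eq:B}, so
\begin{equation}\label{eq:odds}
\Big|\eps\log\frac{P_\eps(y_d=1\mid x)}{P_\eps(y_d=-1\mid x)}-2\zeta-\Delta(z)\Big|\le|\tau| .
\end{equation}
Second, \(O_j^\pm\) is increasing in \(z\), and for \(z'\le z\),
\begin{align}
O_j^+(z')\ge1&\quad\Longrightarrow\quad f^+(z)-f^+(z')\ge s_{j+1}(z-z')-\eps\log2,\label{eq:slope+}\\
O_j^-(z)\le1&\quad\Longrightarrow\quad f^-(z)-f^-(z')\le s_j(z-z')+\eps\log2.\label{eq:slope-}
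\end{align}
Indeed, in \eqref{eq:slope+}, the terms with \(i>j\) carry at least half of the sum at \(z'\), and each grows by a factor of at least \(e^{s_{j+1}(z-z')/\eps}\). In \eqref{eq:slope-}, the terms with \(i\le j\) carry at least half of the sum at \(z\), and each has grown by a factor of at most \(e^{s_j(z-z')/\eps}\).

\subsection{Accumulation along the chains}

We work with the indices \(N\le j\le2N\), where
\[
N:=\Big\lceil\frac{16\sigma^2}{\eps\sqrt n}\Big\rceil .
\]
For small \(\eps\), the number \(N\) is large, and \(\sqrt n\ge200\sigma^2\) and \eqref{eq:params} give
\begin{equation}\label{eq:window}
N\eps\le\frac1{10},\qquad b_j^2\le5\kappa N,\qquad\frac{h_j}\eps\ge2b_j\qquad(N\le j\le2N).
\end{equation}
We mark two points in each interval \([s_j,b_j]\):
\[
t_j:=b_j-\frac\sigma{2b_j},\qquad t_j':=b_j-\frac\sigma{4b_j}.
\]
At temperature \(\eps\), the spheres in this range respond only weakly to \(\tau\). The upper chain can then collect its tail mass only by switching early from index \(j\) to index \(j+1\).

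\begin{lemma}[The upper chain switches early]\label{lem:melt}
For small \(\eps\) and all \(N\le j\le2N\), we have \(O_j^+(t_j)>1\).
\end{lemma}

\begin{proof}
Let \(i\le j<i'\). We claim that
\begin{equation}\label{eq:Bdiff}
|B_{i'}'(\rho)-B_i'(\rho)|\le\frac{s_{i'}-s_i}{b_j}\Big(2+\frac{5\rho}{\sqrt n}\Big).
\end{equation}
If \(i<N/4\), then \(s_{i'}-s_i\ge b_j/2\), while the left-hand side is at most \(1\). If \(i\ge N/4\), then \(r_i,r_{i'}\le4\sigma/N\). By \eqref{eq:B} and \eqref{eq:window}, both derivatives then lie between \(0\) and
\[
\frac{16\sigma^2\rho}{N^2\eps n}\le\frac\rho{N\sqrt n}\le\frac{5h_j}{b_j}\cdot\frac\rho{\sqrt n}.
\]
Since \(s_{i'}-s_i\ge h_j\), this proves \eqref{eq:Bdiff}. Integrating it, we see that \(B_{i'}-B_i\) changes by at most \(5\chi(s_{i'}-s_i)/b_j\) between \(\sqrt n\) and \(\rho\).

Put \(t:=t_j-5\chi/b_j\). For \(z\le t\) and \(i\le j<i'\), it follows that
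\[
A_{i'}^+(z,\rho)\,A_i^+(t_j)\le e^{-h_j(t-z)/\eps}\,A_i^+(z,\rho)\,A_{i'}^+(t_j).
\]
Summing over \(i\) and \(i'\), and using \eqref{eq:window}, gives \(O_j^+(z,\rho)\le e^{-2b_j(t-z)}O_j^+(t_j)\).

Suppose that \(O_j^+(t_j)\le1\). Then \(P_\eps(y\in T_j^+\mid x)\le e^{-2b_j(t-z)_+}\) for every \(x\). From \(\gamma(z)\le\gamma(b_j)e^{-b_j(z-b_j)}\), we get
\[
\int_\R e^{-2b_j(t-z)_+}\gamma(z)\,dz\le2m_je^{b_j(b_j-t)}=2m_je^{\sigma/2+5\chi}.
\]
Integrating over \(w\) with Lemma~\ref{lem:chi} gives \(\nu(T_j^+)\le c^{-1}e^{\sigma/2}m_j\). This contradicts Lemma~\ref{lem:mass} once \(\sigma\) exceeds an absolute constant.
\end{proof}

\begin{lemma}[The two chains drift apart]\label{lem:drift}
For small \(\eps\), the set
\[
E:=\{z\in[0,s_{2N+1}]:\ |\Delta(z)|>7\}
\]
has Lebesgue measure greater than \(1/N\).
\end{lemma}

\begin{proof}
Suppose that \(|E|\le1/N\). We first show that the lower chain does not switch early:
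\begin{equation}\label{eq:late}
O_j^-(t_j')<1\qquad(N\le j\le2N).
\end{equation}
Assume that \(O_j^-(t_j')\ge1\). Consider the points \(x\) with \(z\in[t_j',t_j'+1/b_j]\setminus E\), \(|\tau|\le1\), and \(\zeta\le-4\). By \eqref{eq:odds}, they satisfy \(P_\eps(y_d=-1\mid x)\ge\frac12\), and hence \(P_\eps(y\in T_j^-\mid x)\ge\frac14\). For large \(N\), these values of \(z\) fill a set of measure at least \(1/(2b_j)\), because \(b_j^2\le5\kappa N\), and \(\gamma(z)\ge\frac12e^{\sigma/4-1}\gamma(b_j)\) on this set. Thus \(\nu(T_j^-)\ge ce^{\sigma/4}m_j\). This contradicts Lemma~\ref{lem:mass} once \(\sigma\) exceeds an absolute constant, and \eqref{eq:late} follows.

We now combine Lemma~\ref{lem:melt} and \eqref{eq:late} with \eqref{eq:slope+} and \eqref{eq:slope-}. For \(N\le j\le2N\),
\begin{equation}\label{eq:gain}
\Delta(t_j')-\Delta(t_j)\ge h_j(t_j'-t_j)-2\eps=\frac{\sigma\kappa}{4b_j^2}-2\eps\ge\frac\sigma{20N}-2\eps .
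\end{equation}
For \(N\le j<2N\) and \(t_j'\le z'\le z\le t_{j+1}\), we have \(O_j^+(z')>1\) and \(O_{j+1}^-(z)<1\). Both slope bounds then equal \(s_{j+1}\), so
\begin{equation}\label{eq:neutral}
\Delta(z)-\Delta(z')\ge-2\eps .
\end{equation}
Each interval \([t_j',t_{j+1}]\) in this range contains \([b_j,s_{j+1}]\), whose length exceeds \(1/N\) for large \(N\). We can therefore choose
\[
z_0\in[t_N',t_{N+1}]\setminus E,\qquad z_1\in[t_{2N-1}',t_{2N}]\setminus E .
\]
Between \(z_0\) and \(z_1\), we apply \eqref{eq:gain} \(N-1\) times and \eqref{eq:neutral} \(N\) times. This gives
\[
14\ge\Delta(z_1)-\Delta(z_0)\ge\frac{\sigma(N-1)}{20N}-4N\eps\ge\frac\sigma{40}-1,
\]
which is false for \(\sigma>600\).
\end{proof}

\subsection{Proof of optimality}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We take \(\nu\) as above and \(F\) from \eqref{eq:F}. By Lemma~\ref{lem:rateF}, part (i) only requires a lower bound on \(P_\eps(F)\). Let \(z\in E\) and \(|\tau|\le1\). If \(\Delta(z)>7\) and \(\zeta\in[-3,-2]\), then \eqref{eq:odds} gives \(P_\eps(y_d=1\mid x)\ge\frac12\). If \(\Delta(z)<-7\) and \(\zeta\in[2,3]\), it gives \(P_\eps(y_d=-1\mid x)\ge\frac12\). In both cases, the resulting pair \((x,y)\) lies in \(F\). By Lemmas~\ref{lem:drift} and~\ref{lem:chi}, for small \(\eps\),
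\[
P_\eps(F)\ge\frac cN\,\gamma(s_{2N+1})\ge\frac cN\,e^{-\kappa(2N+1)}.
\]
Since \(N\eps\to16\sigma^2/\sqrt n\) and \(\kappa=20\sigma\), we conclude that
\[
\liminf_{\eps\downarrow0}\eps\log P_\eps(F)\ge-\frac{640\sigma^3}{\sqrt{d-2}} .
\]
As \(\sigma\) is an absolute constant, this proves (i).

For (ii), we enlarge \(d_0\) so that \(C_0/\sqrt{d_0}<3\). Suppose that a full LDP holds with a rate function \(\mathcal J\). For an open ball \(B\) centred at a point \(p\in F\), the LDP lower bound and the compact-set bound \eqref{eq:BGN} give
\[
-\mathcal J(p)\le\liminf_{\eps\downarrow0}\eps\log P_\eps(B)\le-\inf_{\overline B}I_\Gamma .
\]
We shrink \(B\) and use the lower semicontinuity of \(I_\Gamma\) to get \(\mathcal J\ge3\) on \(F\). The LDP upper bound then yields \(\limsup_{\eps\downarrow0}\eps\log P_\eps(F)\le-3\), which contradicts (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:theta}]
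The lower bound is \eqref{eq:closed}. For \(d\ge d_0\), Theorem~\ref{thm:lower} gives \(\theta_d\le C_0/(3\sqrt d)\). For the remaining dimensions, it suffices to show that \(\theta_d\le1\). Let both marginals be standard Gaussian. Then \(I_\Gamma(x,y)=\frac12|x-y|^2\). By \eqref{eq:gibbs}, the plan \(P_\eps\) is Gaussian with cross-covariance \(\varrho\,\mathrm{Id}\), where \(\varrho\in(0,1)\) solves \(1-\varrho^2=\eps\varrho\). Thus \(x-y\) is a centred Gaussian vector with covariance \((\eps+o(\eps))\mathrm{Id}\), and \eqref{eq:BGN} is an equality for \(F=\{|x-y|\ge1\}\).
\end{proof}

\begin{remark}
In the last example, the law of \(2I/\eps\) converges to the chi-squared law with \(d\) degrees of freedom. Hence both the shift \(d\eps\) and the scale \(\sqrt d\,\eps\) in \eqref{eq:main} have the optimal order in \(d\).
\end{remark}

\appendix
\section{Verifications for the Gaussian example}\label{app:checks}

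\begin{lemma}[Spherical means]\label{lem:sphere}
For \(t\ge0\), we have \(0\le M'(t)/M(t)\le\min\{1,t/n\}\).
\end{lemma}

\begin{proof}
By symmetry, \(M(t)\) is the average of \(\cosh(t\xi_1)\), so \(0\le M'\le M\). The function \(w\mapsto M(|w|)\) is an average of the functions \(e^{\ip w\xi}\) with \(|\xi|=1\), so it equals its own Laplacian. Thus \((t^{n-1}M')'=t^{n-1}M\), and
\[
t^{n-1}M'(t)=\int_0^ts^{n-1}M(s)\,ds\le\frac{t^n}n\,M(t).\qedhere
\]
\end{proof}

\begin{lemma}[Fluctuations of the Gaussian radius]\label{lem:chi}
There are absolute constants \(n_0\) and \(c>0\) such that for \(n\ge n_0\), each of the events \(\{1\le\tau\le2\}\), \(\{-2\le\tau\le-1\}\), and \(\{|\tau|\le1\}\) has \(\mu\)-probability at least \(c\), and \(\int e^{5\chi}\,d\mu\le c^{-1}\).
\end{lemma}

\begin{proof}
By the central limit theorem, \(\tau\) converges in law to a centred Gaussian of variance \(\frac12\) as \(n\to\infty\). For \(n>100\),
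\[
\int e^{\pm5(\rho^2-n)/\sqrt n}\,d\mu=e^{\mp5\sqrt n}\Big(1\mp\frac{10}{\sqrt n}\Big)^{-n/2},
\]
and both expressions converge to \(e^{25}\).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGN} E.~Bernton, P.~Ghosal, and M.~Nutz, \emph{Entropic optimal transport: geometry and large deviations}, Duke Math. J. \textbf{171} (2022), 3363--3400.

\bibitem{CPT} G.~Carlier, P.~Pegon, and L.~Tamanini, \emph{Convergence rate of general entropic optimal transport costs}, Calc. Var. Partial Differential Equations \textbf{62} (2023), Paper No.~116.

\bibitem{CFM} D.~Cordero-Erausquin, M.~Fradelizi, and B.~Maurey, \emph{The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems}, J. Funct. Anal. \textbf{214} (2004), 410--427.

\bibitem{Delalande} A.~Delalande, \emph{Nearly tight convergence bounds for semi-discrete entropic optimal transport}, Proceedings of AISTATS, 2022.

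\bibitem{FMW} M.~Fradelizi, M.~Madiman, and L.~Wang, \emph{Optimal concentration of information content for log-concave densities}, High Dimensional Probability VII, Birkh\"auser, 2016, 45--60.

\bibitem{GNB} P.~Ghosal, M.~Nutz, and E.~Bernton, \emph{Stability of entropic optimal transport and Schr\"odinger bridges}, J. Funct. Anal. \textbf{283} (2022), Paper No.~109622.

\bibitem{GMS} A.~Gonz\'alez-Sanz, G.~Mordant, and S.~Sheng, \emph{Empirical optimal transport potentials: fast rates and a functional central limit theorem}, arXiv:2608.00649, 2026.

\bibitem{Gwozdz} M.~Gw\'o\'zd\'z, \emph{Failure of ambient closed-set large-deviation upper bounds in entropic optimal transport}, arXiv:2604.20827, 2026.

\bibitem{Harge} G.~Harg\'e, \emph{Reinforcement of an inequality due to Brascamp and Lieb}, J. Funct. Anal. \textbf{254} (2008), 267--300.

\bibitem{Kato} K.~Kato, \emph{Large deviations for dynamical Schr\"odinger problems}, preprint, 2024.

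\bibitem{LM} C.~Letrouit and T.~Manole, \emph{Sharp stability of Brenier potentials and its link to Poincar\'e inequalities}, arXiv:2610.37659, 2026.

\bibitem{LR} P.~L\'opez-Rivera, \emph{A uniform rate of convergence for the entropic potentials in the quadratic Euclidean setting}, preprint, 2025.

\bibitem{MS} H.~Malamut and M.~Sylvestre, \emph{Convergence rates of the regularized optimal transport: disentangling suboptimality and entropy}, SIAM J. Math. Anal. \textbf{57} (2025).

\bibitem{McCann} R.~J. McCann, \emph{Existence and uniqueness of monotone measure-preserving maps}, Duke Math. J. \textbf{80} (1995), 309--323.

\bibitem{MP} G.~Mulcahy and S.~Pal, \emph{Diffusion approximations to Schr\"odinger bridges and the convergence of entropic potentials}, arXiv:2609.22595, 2026.

\bibitem{NW} M.~Nutz and J.~Wiesel, \emph{Entropic optimal transport: convergence of potentials}, Probab. Theory Related Fields \textbf{184} (2022), 401--424.

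\bibitem{OSS} Y.~Ouyang, D.~Spector, and C.~B. Stockdale, \emph{A dimension-free weak-type \((1,1)\) bound for the vector Riesz transform on \(\R^n\)}, arXiv:2608.18068, 2026.

\bibitem{Ruan} Y.~Ruan, \emph{Sharp potential and Brenier map \(W_2\)-stability for log-concave sources}, arXiv:2610.39272, 2026.

\end{thebibliography}
\end{document}
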